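# A limit on the capacity gained by stochastic expansion of a perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perceptron can be made to fit noisy labels by adding units whose activity is independent of the task, and these units can be pruned once learning is over. The added activity is usually taken to be independent and Gaussian. We ask how much capacity could be gained by making it sparse, heavy tailed, correlated between examples, or otherwise designed. We prove an upper bound that holds for every such choice in the limit of many examples. It applies to a perceptron teacher with a symmetric field of finite variance, whose labels are wrong with a probability that depends on the size of the field and is at most one half. The bound is Gardner's formula with the Gaussian variable replaced by a fair coin. It implies that one weight can stand in for at most two units of squared slack. For Gaussian inputs with Gaussian output noise or random label flips, a sharper form shows that no choice exceeds the capacity of independent Gaussian units by more than a factor $(4/\pi)^{2/3}<1.175$. With these inputs, a small fraction $p$ of flipped labels requires of order $p^{1/3}$ weights per example. Whether independent Gaussian units are exactly optimal remains open.

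## I. Introduction

Expansion layers make patterns easier to separate, and much of their theory concerns which activity statistics serve this purpose best, such as the coding level or the number of inputs per neuron [1,2]. Steinberg, Advani and Sompolinsky [3] showed that an expansion can help even when it carries no information about the task. Their student perceptron receives extra units with random activity, uses them to fit a noisy training set, and then discards them. The extra units raise the capacity, so the permanent weights are learned from more examples. In their simulations, sparse deterministic layers approach the performance of independent Gaussian units, and the Gaussian units have the higher capacity.

In this work, we ask whether some other task-independent activity would do much better. Since the added units represent nothing, their activity can be any matrix at all. For random labels the choice is irrelevant, because all features in general position have capacity two [4]. For a noisy teacher the capacity does depend on the features. We find that, for the teacher of [3], no choice gains more than 17.5%. At output noise $0.25$, $0.5$ and $1$ our bound evaluates to gains of at most about 10%, 9% and 5%.

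The capacity for Gaussian features was obtained by replica methods [5,6] and later proved [7,8]. Universality theorems extend it to features that behave like Gaussian ones [9], and so do not limit what other features can achieve. Counting theorems [4,10] allow general features but weight all labelings equally. Applied to the part of the labels that is pure noise, they bound the number of examples per weight by $1/E_{\min}$, where $E_{\min}$ is the teacher's own error. We show that independence from the task forces a smaller capacity, by an unbounded factor when labels are rarely flipped.

Our proof borrows three ideas. The additivity of the Euler characteristic on convex sets [11] is used to rearrange the constraints. A leave-one-out formula for leverage scores, combined with convexity, is the device by which Mourtada showed that Gaussian designs are nearly the most favorable for least squares [12]. This is the closest earlier argument that we know. The factor $\sqrt{2/\pi}$ enters as it does in the little Grothendieck inequality [13].

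Section II defines the model. In Section III we state the bound, compare it with Gaussian units, and relate it to slack variables. Section IV treats flipped labels and nonlinear teachers. The proofs are given in the appendices.

## II. Stochastic expansions and capacity

We write the $N_0$ inputs as $x=(h,x_\perp)$, where $h$ is the component along the teacher. The field $h$ is symmetric, has finite variance, and has no atom at zero. The label $y$ equals $\operatorname{sign}h$, except that it is reversed with probability $\eta=\eta(|h|)$. We assume

$$\eta\le \tfrac12,\qquad E_{\min}=\mathbb E\,\eta>0 .$$

The remaining inputs $x_\perp$ are independent standard Gaussians, independent of $(h,y)$. We speak of *Gaussian inputs* when $h$ is standard Gaussian as well. The teacher of [3] has Gaussian inputs and *Gaussian output noise*,

$$\eta(a)=\Phi(-a/\sigma_{out}),$$

where $\Phi$ is the normal distribution function. *Random flips* correspond to a constant $\eta=p$.

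The training set consists of $P$ independent examples. The student receives $N_+$ further units with activities $\tilde x^\mu$, and has $N=N_0+N_+=\beta N_0$ weights. Let $Z$ be the $P\times(N-1)$ matrix with rows $(x^\mu_\perp,\tilde x^\mu)$. We call the expansion *stochastic* if

$$Z\ \text{ is independent of }\ (h^\mu,y^\mu)_{\mu\le P}.$$

Nothing else is assumed about the added units. They may have any distribution and any dependence across units and examples. They may form a fixed code indexed by $\mu$, or be arbitrary functions of $x_\perp$.

The training set is *separable* if there are $t\in\mathbb R$ and $\tilde w\in\mathbb R^{N-1}$ with

$$y^\mu\big(t h^\mu+(Z\tilde w)_\mu\big)>0\qquad\text{for all }\mu .$$

This is the condition for max-margin learning to have a solution. We define $\alpha_{\rm opt}$ as the supremum of the limits of $P/N$, as $N\to\infty$, along sequences of stochastic expansions for which the probability of separability does not tend to zero. Measured per original input, as in [3], every capacity below is multiplied by $\beta$.

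Let $s=yh$ be the teacher's margin, let $G$ be an independent standard Gaussian, and write $z_+=\max(z,0)$. Independent Gaussian units have capacity $\alpha_G=1/\delta_G$, where

$$\delta_G=\min_{t\ge0}\ \mathbb E\,(G-ts)_+^2 . \tag{2.1}$$

We use only the fact that they achieve this value, and recall its short proof in Appendix D. For Gaussian output noise, (2.1) gives $\alpha_G=\pi/\phi$, where $\phi\in(0,\pi/2)$ solves $\tan\phi=(1+\sigma_{out}^2)\phi$.

It will be useful to rewrite (2.1). For any symmetric $W$ with $\mathbb EW^2=1$, we have $\mathbb E(W-z)_+^2+\mathbb E(W+z)_+^2=1+z^2$. If $W$ is independent of $s$, conditioning on $|h|$ gives

$$\mathbb E\,(W-ts)_+^2=\mathbb E\Big[\eta\,(1+t^2h^2)+\big(\tfrac12-\eta\big)\big(|W|-t|h|\big)_+^2\Big]. \tag{2.2}$$

## III. Theory of perceptron capacity with arbitrary stochastic units

### A. A bound for all stochastic expansions

For $0<\rho\le1$ define

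$$\Psi_\rho(t)=\mathbb E\Big[\eta\,(1+t^2h^2)+\big(\tfrac12-\eta\big)\big(1-\rho t|h|\big)_+^2\Big],\qquad \delta_\rho=\min_{t\ge0}\Psi_\rho(t).$$

By (2.2), the case $\rho=1$ is Gardner's formula with a fair coin $B=\pm1$ in place of $G$:

$$\delta_1=\min_{t\ge0}\ \mathbb E\,(B-ts)_+^2 . \tag{3.1}$$

We say that the teacher has the *mixture property* if the law of $h$, conditioned on the label being wrong, is a mixture of centered Gaussians. With Gaussian inputs this is clear for random flips. It also holds for Gaussian output noise, by Craig's formula [14],

$$\Phi(-z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\theta)}\,d\theta\qquad(z\ge0).$$

**Theorem 1.** *Consider the model of Section II. Take $\rho=1$, or take $\rho=\sqrt{2/\pi}$ if the teacher has the mixture property. For every $\delta<\delta_\rho$ there are $c>0$ and $P_0$, depending only on $\delta$ and the law of $(h,y)$, such that every stochastic expansion with $P\ge P_0$ and $N\le\delta P$ satisfies*

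$$\Pr(\text{separable})\le e^{-cP}.$$

*In particular, $\alpha_{\rm opt}\le1/\delta_\rho$.*

The proof has two steps. In Appendix A we show that the training constraints can be replaced by simpler ones without changing the probability that they can be met. In the new problem half of the examples impose nothing. A fraction $E_{\min}$ pin the added field to a prescribed value, and the rest require it to be small.

In Appendix B we show that these two demands compete for the $N$ available dimensions. We assign weights to the examples and consider the resulting least squares fit. Its leverage scores sum to at most $N$. Because the expansion does not know which examples are pinned, it cannot direct its leverage toward them.

Since the probability in Theorem 1 is exponentially small, the same capacity bound holds if the student may inspect the labels and then choose among $e^{o(P)}$ stochastic expansions.

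### B. Comparison between general and independent Gaussian expansions

**Theorem 2.** *In the model of Section II, suppose that $|h|$ has a nonincreasing density. Then*

$$\alpha_G\le\alpha_{\rm opt}\le(8/\pi)^{1/3}\alpha_G<1.366\,\alpha_G .$$

*If the teacher also has the mixture property, then*

$$\alpha_{\rm opt}\le(4/\pi)^{2/3}\alpha_G<1.175\,\alpha_G .$$

*For Gaussian inputs with Gaussian output noise, as $\sigma_{out}\to\infty$, both $\alpha_G$ and $\alpha_{\rm opt}$ equal*

$$2+\frac{8}{\pi^2\sigma_{out}^2}+O(\sigma_{out}^{-3}). \tag{3.2}$$

The proof is in Appendices C and D. Equation (3.2) shows that Gaussian units attain the optimal leading correction to Cover's value of two.

For the teacher of [3], evaluating Theorem 1 directly gives a smaller gap than the uniform factor $1.175$. The following values are rounded, and no proof depends on them.

| $\sigma_{out}$ | Gaussian units, $\alpha_G$ | Upper bound $1/\delta_{\sqrt{2/\pi}}$ | Counting bound $1/E_{\min}$ |
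|---|---|---|---|
| 0.25 | 7.52 | 8.31 | 12.8 |
| 0.5 | 4.14 | 4.49 | 6.78 |
| 1 | 2.70 | 2.83 | 4.00 |

### C. Relation to slack variables

Giving each example a private unit turns max-margin learning into learning with quadratic slack [15]. Very large random expansions have the same effect [3,16]. The correspondence in [3] breaks down for $N_+<P$, where the covariance matrix of the added activities is singular. Theorem 1 shows that in this regime the slack still controls the number of units required.

Let

$$\Lambda=\min_w\ \mathbb E\,(1-y\,w\cdot x)_+^2$$

be the smallest mean squared slack of the unexpanded student. Keeping only the term $B=1$ in (3.1) gives $\delta_1\ge\Lambda/2$. In the model of Section II, every stochastic expansion that fits the training set with nonvanishing probability therefore has

$$N\ge\big(\tfrac12\Lambda-o(1)\big)P . \tag{3.3}$$

Thus one weight can stand in for at most two units of squared slack. The constant cannot be improved, since random labels have $\Lambda=1$, and (3.3) is then Cover's threshold.

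When $|h|$ has a nonincreasing density there is a converse. By Jensen's inequality and $\mathbb Es\ge0$, the minimum defining $\Lambda$ is attained at a nonnegative multiple of the teacher, so $\delta_1\le\Lambda$. Appendix C then gives

$$\tfrac12\Lambda\le1/\alpha_{\rm opt}\le1.366\,\Lambda .$$

## IV. Extensions

### A. Rarely flipped labels

A flipped label can occur far from the decision boundary, and correcting it requires a large added field. This field also reaches correctly labeled examples near the boundary, which must then be corrected in turn. No stochastic expansion avoids this cost.

**Corollary 3.** *For Gaussian inputs with random flips at rate $p$, as $p\to0$,*

$$(1-o(1))\Big(\frac{3p}{16}\Big)^{1/3}\le\frac1{\alpha_{\rm opt}}\le(1+o(1))\Big(\frac{3p}{\pi^2}\Big)^{1/3}.$$

The number of weights needed per wrong label therefore diverges as $p^{-2/3}$.

Independence from the task is essential here. The $2k+1$ features $\mu^j\operatorname{sign}h^\mu$, $0\le j\le2k$, separate every training set with at most $k$ flips. Indeed, the polynomial $\prod_{\nu\text{ flipped}}\big((\mu-\nu)^2-\tfrac14\big)$ is negative exactly at the flipped indices. No bound that holds for all features can therefore give the exponent $1/3$.

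### B. Nonlinear teachers

We now allow any rule that depends on a fixed number $d$ of input directions. Replace $h$ by $x_\parallel\in\mathbb R^d$. The matrix $Z$ then has $N-d$ columns and is independent of $(x_\parallel^\mu,y^\mu)_{\mu\le P}$. Define

$$\ell(z)=\begin{cases}\tfrac12(1-z)_+^2,& z\ge0,\\[2pt] \tfrac12(1+z^2),& z<0,\end{cases}\qquad \underline\delta=\min_{w\in\mathbb R^d}\mathbb E\,\ell(y\,w\cdot x_\parallel).$$

Since $\ell(z)\ge\frac14(1-z)_+^2$, we have $\underline\delta\ge\Lambda/4$.

**Theorem 4.** *Fix a law of $(x_\parallel,y)$ with $\mathbb E|x_\parallel|^2<\infty$ and $\Pr(y\,w\cdot x_\parallel<0)>0$ for every $w\ne0$. Suppose either that this law is invariant under $(x_\parallel,y)\mapsto(-x_\parallel,-y)$, or that the law of $Z$ is invariant under changing the sign of any row.*

*(i) If $N\le\delta P$ with $\delta<\underline\delta$, the probability of separability is at most $e^{-cP}$ for large $P$, uniformly over such $Z$.*

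*(ii) If $|w\cdot x_\parallel|$ has a nonincreasing density for every $w\neq0$, independent Gaussian units give separability with probability tending to one when $\lim N/P>2(8/\pi)^{1/3}\underline\delta$.*

Under these assumptions, Gaussian units are within a factor $2.74$ of the best expansion. The density condition holds for all symmetric log-concave inputs. The quadratic teacher of [3] depends on all inputs, so it is covered only at fixed $N_0$ and with sign-symmetric expansions.

## V. Discussion

We have shown that, for the noisy teacher of [3], designing the activity of task-independent units can add little capacity. Any number of examples per input that a stochastic expansion supports at expansion factor $\beta$ is also supported by independent Gaussian units at factor $1.175\beta$. Within a constant factor, the number of weights needed is the total squared slack of the unexpanded student.

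Our results concern capacity. They limit the number of examples that the expanded student can fit, but do not determine the generalization error after pruning. They also do not cover hidden units that receive the teacher's field, including the deterministic layers of [3]. The example in Section IV A shows that any extension to such units must restrict what their wiring knows about the teacher.

We have not proved that Gaussian units are exactly optimal for Gaussian inputs. Under the mixture property, the remaining gap is the difference between $\mathbb E(|G|-z)_+^2$ and $(1-\sqrt{2/\pi}\,z)_+^2$. It arises because our certificate of infeasibility is linear in the pinned values. It would be interesting to know whether a nonlinear certificate can close it.

## Appendix A: Exchange of constraints

Theorem 1 follows from a statement about fixed subspaces.

**Proposition.** *Let $\rho$ and $\delta$ be as in Theorem 1. For large $P$, every subspace $V\subset\mathbb R^P$ with $\dim V\le\delta P$ satisfies*

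$$\Pr\big(\exists v\in V:\ y^\mu v_\mu\ge-s^\mu\ \text{ for all }\mu\big)\le e^{-cP}. \tag{A1}$$

To deduce the theorem, condition on $Z$ and let $V$ be its column space. The set of separating weights is open, so we may assume $t\ne0$ and rescale to $t=\pm1$. The case $t=1$ is covered by (A1). For $t=-1$ the margins are $-s^\mu$. By symmetry of $h$, the label $y$ is a fair sign independent of $s$. Since $\eta\le\frac12$, the variable $-s$ is stochastically smaller than $s$. The case $t=-1$ is therefore no more likely than the event in (A1). The resulting factor two is absorbed by decreasing $c$.

We now transform the event in (A1). Each example restricts $v_\mu$ to a half-line. Given $|h^\mu|=a$, the half-lines $[-a,\infty)$ and $(-\infty,a]$ have probability $(1-\eta)/2$ each. The half-lines $(-\infty,-a]$ and $[a,\infty)$ have probability $\eta/2$ each.

Fix all constraints except the $\mu$th. The values of $v_\mu$ among the $v\in V$ that satisfy them form an interval $K$, possibly empty. For an interval $I$, let $\chi(I)=1$ if $I$ meets $K$, and $\chi(I)=0$ otherwise. Three pairwise intersecting intervals have a common point. Hence, whenever $I\cap J\ne\emptyset$,

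$$\chi(I)+\chi(J)=\chi(I\cup J)+\chi(I\cap J).$$

Apply this identity to three pairs:

- $[-a,\infty)$ and $(-\infty,-a]$, with weight $\eta/2$;
- $(-\infty,a]$ and $[a,\infty)$, with weight $\eta/2$;
- $[-a,\infty)$ and $(-\infty,a]$, with weight $\frac12-\eta$.

The conditional probability of feasibility becomes

$$\tfrac12\chi(\mathbb R)+\tfrac\eta2\chi(\{a\})+\tfrac\eta2\chi(\{-a\})+\big(\tfrac12-\eta\big)\chi([-a,a]).$$

We make this replacement for one example after another. The probability in (A1) is thus exactly the probability that some $v\in V$ satisfies independent constraints of the following three types.

- **Free**, with probability $\frac12$: there is no constraint.
- **Pinned**, with probability $E_{\min}$: $v_\mu=b_\mu$, where $b_\mu$ has the law of $h$ given a wrong label.
- **Bounded**, with the remaining probability: $|v_\mu|\le a_\mu$. The probability of this type with $a_\mu\in da$ is $\nu(da)=(\frac12-\eta(a))\Pr(|h|\in da)$.

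## Appendix B: Proof of the Proposition

Let $S$ be the set of pinned examples and $T$ the set of bounded ones. Write $b_\mu=\gamma_\mu\zeta_\mu$, with $\gamma_\mu>0$ and $\zeta_\mu$ independent of everything else. For $\rho=1$, take $\zeta_\mu$ to be a fair sign. Under the mixture property with $\rho=\sqrt{2/\pi}$, take it to be standard Gaussian. In both cases every linear form $F$ in the $\zeta_\mu$ satisfies

$$\mathbb E|F|\le\rho\,(\mathbb EF^2)^{1/2}. \tag{B1}$$

The *state* of an example is its type together with its value of $\gamma_\mu$ or $a_\mu$.

**1. Normalization.** Suppose that $\nu\ne0$. Then $\Psi_\rho'(0)<0$ and $\Psi_\rho(t)\to\infty$, so $\Psi_\rho$ has a minimizer $t>0$. Multiplying all $a_\mu$ and $b_\mu$ by $t$ does not affect feasibility, so we may assume that this minimizer is $1$. Put $u=\rho a$ and

$$M=\mathbb E[\eta h^2]=\mathbb E[\gamma^2;\text{pinned}].$$

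The equations $\Psi_\rho'(1)=0$ and $\delta_\rho=\Psi_\rho(1)$ give

$$M=\int u(1-u)_+\,d\nu,\qquad \delta_\rho=E_{\min}+\int(1-u)_+\,d\nu . \tag{B2}$$

If $\nu=0$, then $\delta_\rho=E_{\min}=\frac12$ and no normalization is needed.

**2. A necessary condition for feasibility.** Let $L\ge1$ be a constant to be chosen. Define weights

$$\omega_\mu=\begin{cases}L/\gamma_\mu^2,&\mu\in S,\\ (1/u_\mu-1)_+,&\mu\in T,\\ 0,&\mu\text{ free}.\end{cases}$$

Let $\Omega=\operatorname{diag}(\omega)$, and let $H$ be the orthogonal projection onto $\Omega^{1/2}V$. It depends only on the states. Extend $\zeta$ by zero outside $S$, and put $R=(I-H)\zeta$.

Suppose that $v\in V$ is feasible. Then $\Omega^{1/2}v$ is orthogonal to $R$ and equals $\sqrt L\,\zeta$ on $S$. Since $\zeta\cdot R=|R|^2$, it follows that

$$\sqrt L\,|R|^2\le Q,\qquad\text{where } Q=\sum_{\mu\in T}\sqrt{\omega_\mu}\,a_\mu|R_\mu| . \tag{B3}$$

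Define

$$X=\sum_{\mu\in S}(1-H_{\mu\mu}),\qquad Y=\sum_{\mu\in T}\rho^2\omega_\mu a_\mu^2=\sum_{\mu\in T}u_\mu(1-u_\mu)_+ .$$

Averaging over $\zeta$ gives $\mathbb E_\zeta|R|^2=X$. By (B1) and the Cauchy–Schwarz inequality,

$$\mathbb E_\zeta Q\le\sqrt{XY}\le\frac{LX+Y}{2\sqrt L}.$$

Therefore

$$\mathbb E_\zeta\big[\sqrt L\,|R|^2-Q\big]\ge\frac{LX-Y}{2\sqrt L}. \tag{B4}$$

**3. The leverage bound.** Put $\varepsilon=(\delta_\rho-\delta)/2$. We show that $L$ can be chosen, independently of $V$ and $P$, so that

$$\mathbb E[LX-Y]\ge\varepsilon P . \tag{B5}$$

If $\nu=0$, then $Y=0$ and $X\ge|S|-\dim V$, so $L=1$ suffices. Otherwise define

$$z_\mu=\inf\Big\{\sum_{\mu'\ne\mu}\omega_{\mu'} v_{\mu'}^2:\ v\in V,\ v_\mu=1\Big\}\in[0,\infty].$$

This quantity is independent of the state of example $\mu$. The entry $H_{\mu\mu}$ is the largest squared $\mu$th coordinate of a unit vector in $\Omega^{1/2}V$. Hence

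$$H_{\mu\mu}=\frac{\omega_\mu}{\omega_\mu+z_\mu}$$

when $\omega_\mu>0$, and $H_{\mu\mu}=0$ otherwise. Averaging over the state of each example gives

$$\mathbb E[LX+\operatorname{tr}H]=\sum_\mu\mathbb E\,\Theta_L(z_\mu),$$

where

$$\Theta_L(z)=\mathbb E\Big[\frac{1+\gamma^2z}{1+\gamma^2z/L};\ \text{pinned}\Big]+\int_{u<1}\frac{1-u}{1+u(z-1)}\,d\nu .$$

Each $\Theta_L$ is continuous on the compact interval $[0,\infty]$. As $L\to\infty$ these functions increase to a limit $\Theta_\infty$, whose first term is $E_{\min}+Mz$. Using $1/(1+q)\ge1-q$ for $q>-1$, and then (B2), we find for finite $z$

$$\Theta_\infty(z)\ge E_{\min}+Mz+\int(1-u)_+\,d\nu-(z-1)\int u(1-u)_+\,d\nu=\delta_\rho+M .$$

Also $\Theta_\infty(\infty)=\infty$. The open sets $\{\Theta_L>\delta_\rho+M-\varepsilon\}$ increase with $L$ and cover $[0,\infty]$, so one of them is the whole interval. Fix such an $L$. Since $\operatorname{tr}H\le\delta P$ and $\mathbb EY=MP$, inequality (B5) follows.

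**4. Concentration over the states.** Fix $\mu$, and let $H_0$ be the projection onto $\Omega^{1/2}\{v\in V:v_\mu=0\}$. It does not depend on the state of $\mu$, and $H-H_0$ is a projection of rank at most one. It follows that $X$ differs by at most one from

$$\sum_{\mu'\in S\setminus\{\mu\}}\big(1-(H_0)_{\mu'\mu'}\big).$$

Changing one state therefore changes $X$ by at most $2$. It changes $Y$ by at most $\frac14$. By (B5) and McDiarmid's bounded differences inequality [17],

$$LX-Y\ge\varepsilon P/2 \tag{B6}$$

except with probability exponentially small in $P$.

**5. Concentration over $\zeta$.** Condition on states satisfying (B6). For independent fair signs or independent standard Gaussians, every convex $1$-Lipschitz function $F$ satisfies

$$\Pr(|F-\mathbb EF|>q)\le Ce^{-q^2/C}$$

with a universal constant $C$ [17].

The function $|R|$ of $\zeta$ is convex and $1$-Lipschitz. Its variance is therefore bounded, and its mean is $\sqrt X+O(1)$, where $X\le P$. The function $Q$ is convex, with Lipschitz constant at most $\sqrt Y/\rho\le\sqrt P$. Thus, for any fixed $\theta>0$, both $|R|^2$ and $Q$ are within $\theta P$ of their means, except with exponentially small probability.

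By (B4) and (B6), the mean of $\sqrt L|R|^2-Q$ is at least $\varepsilon P/(4\sqrt L)$. Taking $\theta$ small shows that (B3) holds only with exponentially small probability. None of the constants depends on $V$. This proves the Proposition and Theorem 1. ∎

## Appendix C: Comparison of the two formulas

Let $\rho\in\{1,\sqrt{2/\pi}\}$, and define $\lambda\in(0,1)$ by

$$\lambda^{-3}=\rho\,\mathbb E|G|^3=2\rho\sqrt{2/\pi}.$$

Consider, for $z\ge0$,

$$\Delta(z)=(1-\rho z)_+^2-\mathbb E(\lambda|G|-z)_+^2 .$$

The choice of $\lambda$ gives $\int_0^\infty\Delta(z)\,dz=0$. On $[0,1/\rho]$ the function

$$\tfrac12\Delta'(z)=-\rho(1-\rho z)+\mathbb E(\lambda|G|-z)_+$$

is convex. Its value at zero is $\lambda\sqrt{2/\pi}-\rho<0$. So on this interval $\Delta$ first decreases and then increases. On $[1/\rho,\infty)$ it is negative. Hence $\Delta\le\Delta(0)=1-\lambda^2$, and $\Delta$ changes sign exactly once, from positive to negative, at some point $z_0$.

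Suppose that $t>0$ and that $t|h|$ has a nonincreasing density $g$. Then

$$\mathbb E\,\Delta(t|h|)=\int_0^\infty\Delta(z)\big(g(z)-g(z_0)\big)\,dz\ge0 .$$

The inequality also holds for $t=0$. By (2.2),

$$\Psi_\rho(t)-\lambda^2\,\mathbb E(G-ts/\lambda)_+^2=\mathbb E\Big[\eta\big(1-\lambda^2-\Delta(t|h|)\big)\Big]+\tfrac12\mathbb E\,\Delta(t|h|)\ge0 . \tag{C1}$$

Minimizing over $t$ gives $\delta_G\le\lambda^{-2}\delta_\rho$. The factor $\lambda^{-2}$ is $(8/\pi)^{1/3}$ for $\rho=1$ and $(4/\pi)^{2/3}$ for $\rho=\sqrt{2/\pi}$. With Theorem 1, this proves the two upper bounds in Theorem 2. Note that (2.2) and (C1) do not use $\eta\le\frac12$.

## Appendix D: Gaussian units and limiting cases

**Achievability.** The following argument is standard. Let $Z$ have $n=N-1$ independent standard Gaussian columns. The matrix $Z'$ with rows $y^\mu Z_\mu$ is again standard Gaussian, and is independent of $\mathbf s=(s^\mu)$. If the training set is not separable, Gordan's alternative gives a unit vector in $\ker Z'^T$ that belongs to

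$$D=\{q\in\mathbb R^P:\ |q|=1,\ q\ge0,\ q\cdot\mathbf s=0\}.$$

For $q\in D$, $\mathbf g\in\mathbb R^P$ and any $t$, we have $q\cdot\mathbf g\le|(\mathbf g-t\mathbf s)_+|$. By Jensen's inequality and the law of large numbers, the Gaussian width $W_D=\mathbb E_{\mathbf g}\sup_{q\in D}q\cdot\mathbf g$ is at most $\sqrt{(\delta_G+o(1))P}$.

Gordon's escape theorem [18] states that if $W_D<\sqrt{n-1}$, the kernel meets $D$ with probability at most $\exp[-(\sqrt{n-1}-W_D)^2/2]$. Separability thus has probability tending to one when $\lim N/P>\delta_G$. In particular, $\alpha_{\rm opt}\ge\alpha_G$.

**Large output noise.** Take $\rho=\sqrt{2/\pi}$. For Gaussian inputs with Gaussian output noise,

$$m:=\mathbb Es=\sqrt{\frac{2}{\pi(1+\sigma_{out}^2)}},\qquad M:=\mathbb E[\eta h^2]=\tfrac12-O(\sigma_{out}^{-1}).$$

The inequality $(1-z)_+^2\ge1-2z$ gives $\Psi_\rho(t)\ge\frac12-\rho mt+Mt^2$. Dropping the positive part on the right of (2.2) gives $\mathbb E(G-ts)_+^2\le\frac12-\rho mt+\frac12t^2$. Therefore

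$$\frac12-\frac{m^2}{2\pi M}\le\delta_\rho\le\frac1{\alpha_{\rm opt}}\le\delta_G\le\frac12-\frac{m^2}{\pi}.$$

Both ends equal $\frac12-2/(\pi^2\sigma_{out}^2)+O(\sigma_{out}^{-3})$. This proves (3.2) and completes Theorem 2. ∎

**Rare flips.** Keep $\rho=\sqrt{2/\pi}$, which is also the density of $|h|$ at zero. As $t\to\infty$,

$$t\,\mathbb E(1-\rho t|h|)_+^2\to\frac13,\qquad t\,\mathbb E(|G|-t|h|)_+^2\to\frac4{3\pi}.$$

As $p\to0$, both $\delta_\rho$ and $\delta_G$ tend to zero, so their minimizers tend to infinity. Hence

$$\delta_\rho\sim\min_{t>0}\Big(pt^2+\frac1{6t}\Big)=\Big(\frac{3p}{16}\Big)^{1/3},\qquad \delta_G\sim\min_{t>0}\Big(pt^2+\frac2{3\pi t}\Big)=\Big(\frac{3p}{\pi^2}\Big)^{1/3}.$$

This proves Corollary 3. ∎

## Appendix E: Proof of Theorem 4

(i) By openness and rescaling, we may assume that the separating weights on $x_\parallel$ form a unit vector. For a unit vector $w$ and $r\ge0$ put

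$$s_{w,r}=y\,w\cdot x_\parallel+r(1+|x_\parallel|).$$

This is at least $y\,w'\cdot x_\parallel$ whenever $|w'-w|\le r$.

The function $\mathbb E\,\ell(ts_{w,r})$ is continuous in $(t,r)$ and equals $\frac12$ at $t=0$. It is at least $\frac12t^2\,\mathbb E(-s_{w,r})_+^2$, and the last expectation is bounded away from zero for small $r$. Its minimum over $t\ge0$ is therefore continuous at $r=0$, where it is at least $\underline\delta$. We can thus choose $r>0$ so that $s=s_{w,r}$ satisfies

$$\min_{t\ge0}\mathbb E\,\ell(ts)>\delta,\qquad\Pr(s<0)>0,\qquad\Pr(s=0)=0 .$$

The last condition excludes only countably many $r$.

Define $s'$ by replacing each negative value of $s$ by $|s|$, independently with probability $\frac12$. Then $s'\ge s$. Given $|s'|$, the probability that $s'<0$ is at most $\frac12$. So $s'$ is the margin of a teacher of the kind described in Section II. For this teacher,

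$$\Psi_1(t)=\mathbb E(B-ts')_+^2=\mathbb E\,\ell(ts).$$

Under the first symmetry assumption, the labels are fair signs independent of the vectors $y^\mu x^\mu_\parallel$, and hence of the $s'^\mu$. Under the second, the labels multiplying the rows of $Z$ can be replaced by fresh fair signs without changing the joint law of the signed rows and the margins. In either case the Proposition applies. Separability with a weight vector within distance $r$ of $w$ therefore has exponentially small probability. Finitely many such neighborhoods cover the unit sphere of $\mathbb R^d$, which proves (i).

(ii) Let $w$ attain $\underline\delta$. Put $h=w\cdot x_\parallel$, $s=yh$, and $\eta(a)=\Pr(s<0\mid|h|=a)$. Inequality (C1), with $\rho=t=1$, gives

$$\mathbb E(G-s/\lambda)_+^2\le\lambda^{-2}\,\mathbb E(B-s)_+^2\le2\lambda^{-2}\,\mathbb E\,\ell(s)=2(8/\pi)^{1/3}\underline\delta .$$

This also holds trivially if $w=0$. The achievability argument of Appendix D, with $n=N-d$, now proves (ii). ∎
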